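# Limits to Genotype–Phenotype Mapping by Informational Fields: a Two-Nat Law for Independent Loci

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genomic Informational Field Theory (GIFT) ranks individuals by a continuous phenotype and tests each locus through the order in which its genotypes appear. We determine how much can be found in this way when the loci are independent and the genotype–phenotype map is arbitrary.

If the ranked population is cut once, at the best point for each locus, the information obtained sums to at most 2 nats over the whole genome. The same bound holds for the best monotone fields at two-state loci, and the bound is 4 nats for three states. The constant 2 cannot be lowered to 1.85.

We then count the loci that $N$ individuals can detect at level $e^{-L}$, for $\log\log N\ll L\ll N$ and genotype frequencies bounded away from zero. In units of $N/2L$, the customary ceiling for regression, three averaged GIFT statistics reach at most 1. The maximum for the minimum-$p$ statistic is the best constant $C_*$ in an inequality for Brownian motion at a random time, and $3.70<C_*\le4$. If the loci have two states and their true fields are monotone, no single-locus test exceeds an explicit constant, numerically about 1.67. If fields may turn once and $L=N^{o(1)}$, a run test detects $(1-o(1))N\log N/(L+\log N)$ loci for suitable maps.

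**Highlights:**

- a genome-wide information budget for independent loci, valid under any epistasis or noise
- exact asymptotics for the largest number of common independent loci detectable by minimum-$p$ GIFT
- a ceiling for all single-locus tests at common independent two-state loci with monotone fields
- one turning point in the fields removes the budget

## 1. Introduction

A quantitative trait may depend on thousands of genes, but a study of given size can identify only some of them. For genome-wide association studies (GWAS) the reason is familiar. Regression on $N$ individuals detects a locus at level $\alpha=e^{-L}$ when the locus explains a fraction of about $2L/N$ of the phenotypic variance (see, for example, [1]). For independent loci these fractions sum to at most one. The study is therefore powered for at most about $N/2L$ loci.

Wattis, Bray, Kyratzi and Rauch [2] introduced GIFT in order to use more than means and variances. They order the sample by phenotype, record the cumulative excess of each genotype as a $\theta$-path, and describe the association by a field. They report that in preliminary work this highlights more genes than GWAS. The method has since been developed for small effects and small samples [3], and compared with GWAS on livestock data [4]. The variance argument does not apply to it, because each locus has its own field and a single real number can encode an entire genome. It is thus natural to ask whether GIFT has any ceiling of the same kind.

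The closest results that we know are the "piranha" theorems collected by Tosh et al. [5] and the inequalities of He, Sandomirskiy and Tamuz [6]. These bound the total information carried by independent variables by the entropy of a discrete outcome. Such a bound is infinite for a continuous phenotype. It gives $\log2$ for a cut shared by all loci, but grows with the number of loci if each has its own cut. Tahmasebi, Maddah-Ali and Motahari [7] compute a capacity for a different problem, the joint recovery of a causal subsequence. At a single locus, the GIFT statistics are relatives of the maximally selected chi-square [8] and Anderson–Darling [9] statistics.

Here we show that there is a budget which depends neither on the number of loci nor on the precision of the phenotype. Section 2 fixes the setting, and Section 3 proves this *two-nat law* (Theorem 1). Section 4 reduces the case of many weak loci to an extremal problem for Brownian motion, and shows that the law is within 8% of the best possible. Section 5 counts the loci that the GIFT statistics can detect (Theorem 2). Section 6 treats arbitrary single-locus tests, with and without monotone fields (Theorems 3 and 4), and Section 7 draws conclusions. The appendices contain the sampling estimates and an extension to linked loci.

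## 2. Statistical setting

### 2.1. Population, sample and θ-paths

An *architecture* is a joint law of genotypes $G_1,\dots,G_M$ and a real phenotype $\Omega$ with a continuous distribution. Each $G_s$ has finitely many states $q$, with frequencies $\mu_{s,q}>0$. Except in Appendix C, **the genotypes are independent**. We assume nothing about how $\Omega$ depends on them or on the environment, and $M$ is unrestricted.

Let $U$ be the quantile of $\Omega$, which is uniform on $(0,1)$. Omitting the locus index, we put

$$
w_q(x)=\mathbb P(G=q\mid U=x),\qquad
\Theta_q(x)=\int_0^x(w_q-\mu_q),\qquad
\zeta_q(x)=\frac{\Theta_q(x)}{\sqrt{\mu_q\,x(1-x)}}. \tag{2.1}
$$

By Cauchy–Schwarz, the Euclidean length $|\zeta(x)|$ is the largest correlation between a function of $G$ and $\mathbf 1\{U>x\}$. It is continuous and tends to zero at both ends. We write $\rho=\max_x|\zeta(x)|\le1$.

A sample of $N$ independent individuals, ordered by phenotype, gives a list $\Gamma$ of genotypes at each locus. Let $W_q(j)$ count the occurrences of $q$ in its first $j$ entries, and let $N_q=W_q(N)$. The $\theta$-path and its standardised form are

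$$
\theta_q(j)=W_q(j)-\frac{jN_q}{N},\qquad
z_q(j)=\frac{N\,\theta_q(j)}{\sqrt{N_q\,j(N-j)}},\qquad 1\le j<N, \tag{2.2}
$$

with $z_q=0$ if $N_q=0$.

### 2.2. Information captured by a field

Logarithms are natural, $D$ is relative entropy, and $I$ is mutual information. A *field* is a family of real functions $u_q$ on $(0,1)$. As in [2], with the Lagrange multipliers absorbed into $u$, it predicts the location probabilities

$$
v_q(x)=\frac{\mu_qe^{u_q(x)}}{\sum_r\mu_re^{u_r(x)}} .
$$

The information that it captures is

$$
\mathcal J(u)=\mathbb E\log\frac{v_G(U)}{\mu_G}
=I(G;\Omega)-\int_0^1D\big(w(x)\,\|\,v(x)\big)\,dx. \tag{2.3}
$$

We call $u$ *monotone* if the states can be ordered so that $u_q-u_r$ is non-decreasing whenever $q$ follows $r$. Examples are the fields found in [2] for equal-variance Gaussians and for the two special Gamma families, and every field consisting of a single step. Define

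$$
J=\sup_{u\ \mathrm{monotone}}\mathcal J(u),\qquad
K=\sup_x I\big(G;\mathbf 1\{U>x\}\big). \tag{2.4}
$$

Then $K\le J\le I(G;\Omega)$, and $J=I(G;\Omega)$ when the true field is monotone.

Let $D^{\le}(x)$ and $D^{>}(x)$ be the relative entropies, with respect to $\mu$, of the laws of $G$ given $U\le x$ and given $U>x$. Then

$$
I\big(G;\mathbf 1\{U>x\}\big)=xD^{\le}(x)+(1-x)D^{>}(x). \tag{2.5}
$$

### 2.3. Tests and detectable loci

The position-wise $p$-value in [2] is $\operatorname{erfc}(|z(j)|/\sqrt2)$ for two states. For three states it is $e^{-|z(j)|^2/2}$ times a prefactor that depends only on the counts, which we omit. We consider

$$
T_\infty=\max_j|z(j)|,\quad
T_2=\Big(\frac1N\sum_j|z(j)|^2\Big)^{1/2},\quad
T_1=\frac1N\sum_j|z(j)|,\quad
T_0=\Big|\frac1N\sum_jz(j)\Big|. \tag{2.6}
$$

In the labelling of [2], $T_\infty$ is the minimum-$p$ statistic SNP1. The two-state SNP4 and SNP5 correspond to $T_1$ and $T_0$, and the three-state SNP3 and SNP4 to $T_2$. For two states, $\sqrt{2L_{\rm SNP3}}$ lies between $T_2$ and $T_2+1$, and a bounded difference does not affect our proofs. We do not treat SNP2, which [2] found to be a poor indicator.

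A test at locus $s$ has level $\alpha=e^{-L}$ if it rejects with probability at most $\alpha$ when $G_s$ and $\Omega$ are independent with their given marginal laws. A statistic in (2.6) rejects when it exceeds $t_s^*$, the smallest critical value with this property. We fix $\beta\in(0,1)$ and call a locus *detectable* if its test rejects with probability at least $\beta$.

From Section 4 onwards, unless stated otherwise, we assume

$$
\text{each locus has two or three states, and all }\mu_{s,q}\ge m, \tag{2.7}
$$

for a fixed $m\in(0,\frac13]$. Limits in $N$ are taken with

$$
L/\log\log N\to\infty,\qquad L/N\to0. \tag{2.8}
$$

Error terms are uniform over architectures, which may change with $N$.

## 3. The two-nat law

**Theorem 1.** *Let the genotypes be independent, with any frequencies, and let $\Omega$ depend on them in any way.*

*(a) For any finite numbers of states, $\sum_sK_s\le2$.*

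*(b) If every locus has two states, $\sum_sJ_s\le2$.*

*(c) If every locus has at most three states, $\sum_sJ_s\le4$.*

The true fields need not be monotone here. When they are, (b) and (c) bound the total information $\sum_sI(G_s;\Omega)$.

### 3.1. A maximal inequality

The next lemma has the form of Ville's inequality [10], although the process in it need not be a martingale. Its proof is the demimartingale argument of Newman and Wright [11]; see also [12].

**Lemma 1.** *Let $y_s$ be a real function of $G_s$. Let the functions $f_s:(0,1)\to[0,\infty)$ be all non-decreasing or all non-increasing, and put*

$$
Z(x)=\prod_s\frac{e^{f_s(x)y_s}}{\mathbb E\,e^{f_s(x)y_s}} .
$$

*Then $\mathbb P(\sup_xZ(x)>\lambda)\le1/\lambda$ for all $\lambda>0$.*

*Proof.* Reversing $x$ if necessary, suppose that the $f_s$ are non-decreasing. Let $\mathbb P_x$ be the probability measure with density $Z(x)$. Under it the $y_s$ are independent. Each is stochastically non-decreasing in $x$, because the ratio of a larger exponential tilt to a smaller one is increasing. Hence $\mathbb P_x(A)$ is non-decreasing in $x$ for every event $A$ that is increasing in $(y_1,\dots,y_M)$.

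Take $x_1<\dots<x_n$ and let $A_k=\{\max_{i\le k}Z(x_i)>\lambda\}$. These events are increasing because $f_s\ge0$. We have $\mathbb P_{x_1}(A_1)\ge\lambda\mathbb P(A_1)$. Since $Z(x_k)>\lambda$ on $A_k\setminus A_{k-1}$, we also have

$$
\mathbb P_{x_k}(A_k)
=\mathbb P_{x_k}(A_{k-1})+\mathbb P_{x_k}(A_k\setminus A_{k-1})
\ge\mathbb P_{x_{k-1}}(A_{k-1})+\lambda\,\mathbb P(A_k\setminus A_{k-1}).
$$

Summing gives $1\ge\lambda\mathbb P(A_n)$. The supremum over all $x$ equals the supremum over the rationals and the countably many discontinuities of the $f_s$, so the lemma follows. ∎

We can now evaluate $Z$ at any random point $U$, however it depends on the genotypes. If $\mathbb P(Z(U)\ne1)\le\varepsilon\le1$, then

$$
\mathbb E\log Z(U)\le\int_0^\infty\min(\varepsilon,e^{-t})\,dt=\varepsilon\log(e/\varepsilon)\le1. \tag{3.1}
$$

### 3.2. Single cuts

Choose a cut $x_s\ge1-\varepsilon$ for each locus in some set, and take $f_s(x)=\mathbf 1\{x>x_s\}$. Then

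$$
\mathbb E\log Z(U)=\sum_s(1-x_s)\Big(\mathbb E[y_s\mid U>x_s]-\log\mathbb E\,e^{y_s}\Big).
$$

By the variational formula for relative entropy, the supremum of the bracket over $y_s$ is $D_s^>(x_s)$. Thus

$$
\sum_s(1-x_s)D_s^>(x_s)\le\varepsilon\log(e/\varepsilon). \tag{3.2}
$$

By symmetry, $\sum_sx_sD^\le_s(x_s)$ has the same bound when all $x_s\le\varepsilon$. Taking $\varepsilon=1$ in both and using (2.5) proves Theorem 1(a). ∎

### 3.3. Two-state fields

Adding the same function to every $u_q$ does not change $v$. A monotone two-state field can therefore be written as $f_s(x)y_s$, where $y_s$ indicates one of the states and $f_s$ is non-decreasing. Split $f_s=f_s^+-f_s^-$ into its positive and negative parts. At each $x$ one of the two vanishes, so

$$
\sum_s\log\frac{v_{s,G_s}(x)}{\mu_{s,G_s}}=\log Z^+(x)+\log Z^-(x).
$$

Here $Z^+$ is formed from the pairs $(f_s^+,y_s)$ and $Z^-$ from the pairs $(f_s^-,-y_s)$. The $f_s^+$ are non-decreasing and the $f_s^-$ are non-increasing. Applying (3.1) to each term proves Theorem 1(b). This argument does not use the uniformity of $U$. ∎

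### 3.4. Three-state fields

Choose a monotone field at each locus and call the last state in its ordering $+$. Then $v_+(x)$ is non-decreasing, and

$$
\log\frac{v_G}{\mu_G}
=\Big[\mathbf 1_{G=+}\log\frac{v_+}{\mu_+}+\mathbf 1_{G\ne+}\log\frac{1-v_+}{1-\mu_+}\Big]
+\mathbf 1_{G\ne+}\log\frac{v_G/(1-v_+)}{\mu_G/(1-\mu_+)} .
$$

The bracket comes from a monotone field for the two-state variable $\mathbf 1\{G=+\}$. By (b), its expectations sum to at most 2.

Now condition on all the indicators $\mathbf 1\{G_s=+\}$. The loci with $G_s\ne+$ are then independent and have at most two states each, and the last term comes from a monotone field for them. By Section 3.3, the conditional expectation of the sum of these terms is at most 2. This proves Theorem 1(c). ∎

### 3.5. Summary

The upper and lower parts of the ranking each supply at most one nat, which all loci must share. In part (a), a "locus" may be a whole haplotype block, with any dependence inside it.

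## 4. Many weak loci

### 4.1. Size of the θ-paths

Under (2.7), Pinsker's inequality gives $D(\nu\|\mu)\ge\frac m2\chi^2(\nu\|\mu)$. For the law of $G$ given $U>x$, we have $\chi^2=x|\zeta(x)|^2/(1-x)$. Together with the symmetric statement, this gives

$$
x|\zeta(x)|^2\le\tfrac2m(1-x)D^>(x),\qquad (1-x)|\zeta(x)|^2\le\tfrac2m\,xD^\le(x).
$$

Theorem 1(a) and (3.2) now yield, for $\varepsilon\le\frac12$,

$$
\sum_s\rho_s^2\le\frac4m,\qquad
\sum_s\ \sup_{\min(x,1-x)\le\varepsilon}|\zeta_s(x)|^2\le\frac8m\,\varepsilon\log\frac e\varepsilon . \tag{4.1}
$$

We call a two-state locus *balanced* if $\mu=(\frac12,\frac12)$. For such a locus Pinsker's inequality reads $D\ge\frac12\chi^2$, so

$$
K\ge\tfrac12\rho^2. \tag{4.2}
$$

We shall show that the sharp bound on $\sum_s\rho_s^2$ for weak loci is

$$
C_*=\sup_\tau\frac{2\,(\mathbb E B_\tau)^2}{\mathbb E|\tau-\tau'|}. \tag{4.3}
$$

Here $B$ is a standard Brownian motion, $\tau\ge0$ is any bounded non-constant random variable on the same probability space, and $\tau'$ is an independent copy of $\tau$. The variable $\tau$ need not be a stopping time. Martingale inequalities at arbitrary random times were studied in [13].

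### 4.2. From random times to architectures

**Lemma 2.** *For every $c<C_*$ there are $x_1,\dots,x_R\in(0,1)$ and $c_1,\dots,c_R>0$, with $\sum_rc_r^2>c$, that have the following property. Whenever $k_1,\dots,k_R\to\infty$, there are architectures with $R$ blocks of $k_r$ balanced loci in which every locus of block $r$ has*

$$
|\zeta(x_r)|=\big(c_r+o(1)\big)/\sqrt{k_r}.
$$

*Proof.* Take $\tau$ for which the ratio in (4.3) exceeds $c$. After rounding to a fine grid, we may assume that $\tau$ takes values $t_0<\dots<t_R$, each with positive probability. Put

$$
x_r=\mathbb P(\tau<t_r),\qquad \Delta_r=t_r-t_{r-1},\qquad Y_r=(B_{t_r}-B_{t_{r-1}})/\sqrt{\Delta_r}.
$$

Using extra randomness, choose a uniform $U$ with $\{U>x_r\}=\{\tau\ge t_r\}$ for all $r$. Let $c_r$ be the absolute correlation of $Y_r$ with $\mathbf 1\{U>x_r\}$. Then

$$
|\mathbb EB_\tau|\le\sum_rc_r\sqrt{\Delta_rx_r(1-x_r)},\qquad
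\tfrac12\mathbb E|\tau-\tau'|=\sum_r\Delta_rx_r(1-x_r).
$$

Cauchy–Schwarz gives $\sum_rc_r^2>c$. We discard any $r$ with $c_r=0$.

Let $S_r$ be the non-decreasing function of $Y_r$ that has the law of a sum of $k_r$ fair signs. By the central limit theorem and equality of second moments, $S_r/\sqrt{k_r}\to Y_r$ in mean square. Choose the genotypes $\pm1$ of each block uniformly at random subject to having sum $S_r$, and put $\Omega=U$. Since the $Y_r$ are independent, the genotypes are independent fair signs. Each locus in block $r$ accounts for a fraction $1/k_r$ of $\mathbb E[S_r\mathbf 1\{U>x_r\}]$, which gives the formula. ∎

**Lemma 3.** *With $\mathrm{Si}(\pi)=\int_0^\pi t^{-1}\sin t\,dt=1.8519\ldots$, we have*

$$
2\,\mathrm{Si}(\pi)\le C_*\le4 .
$$

*The constant 2 in Theorem 1(a) and (b) cannot be replaced by a number below $\mathrm{Si}(\pi)$.*

*Proof.* By Lemma 2 and (4.2), the supremum of $\sum_sK_s$ over two-state architectures is at least $C_*/2$. Theorem 1 then gives $C_*\le4$. It remains to bound $C_*$ from below.

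Let $\tau_0$ be the time at which $B$ attains its maximum on $[0,1]$. It has the arcsine distribution function $F(t)=\frac2\pi\arcsin\sqrt t$. Let $a$ be a positive step function. For $h$ near zero, $\int_0^t(1+ha)\,dB$ is a time-changed Brownian motion. Its maximum is at least its value at $\tau_0$, and taking expectations gives

$$
\Big(\frac2\pi\int_0^1(1+ha)^2\Big)^{1/2}\ge\mathbb EB_{\tau_0}+h\,\mathbb E\int_0^{\tau_0}a\,dB .
$$

Equality holds at $h=0$, so the derivatives of the two sides agree there:

$$
\mathbb E\int_0^{\tau_0}a\,dB=\sqrt{2/\pi}\int_0^1a .
$$

The stochastic integral on the left is a Brownian motion evaluated at $\tau=\int_0^{\tau_0}a^2$, and $\mathbb E|\tau-\tau'|=2\int_0^1a^2F(1-F)$. Therefore

$$
C_*\ge\frac2\pi\,\frac{(\int a)^2}{\int a^2F(1-F)} .
$$

Let $a$ approximate the truncations of $1/(F(1-F))$, and substitute $x=F(t)$. This gives

$$
C_*\ge\frac2\pi\int_0^1\frac{dt}{F(1-F)}=\int_0^1\frac{\sin\pi x}{x(1-x)}\,dx=2\,\mathrm{Si}(\pi). \qquad\text{∎}
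$$

The phenotype in this construction can be read as a timing trait. Loci act one after another, and $\Omega$ records when their running total peaks.

### 4.3. From architectures to random times

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put

$$
\gamma(x)=\frac{\varphi(\Phi^{-1}(x))}{\sqrt{x(1-x)}},\qquad \sigma(x)=\sum_s|\zeta_s(x)|^2 .
$$

**Lemma 4.** *There is a function $\eta(\delta)$, depending only on $m$ and tending to zero with $\delta$, with the following property. If (2.7) holds and all $\rho_s\le\delta$, then*

$$
\sum_s\rho_s^2\le C_*+\eta(\delta),\qquad
\sigma(x)\le\gamma(x)^2+\eta(\delta)\quad\text{for all }x. \tag{4.4}
$$

The second inequality concerns a common cut. It is a version of the "$2/\pi$ theorem" for Boolean functions [14].

*Proof.* Fix $\varepsilon$. Take any set of loci with cuts $x_s\in[\varepsilon,1-\varepsilon]$, numbered so that the cuts are non-decreasing. Put $E=\sum_s|\zeta_s(x_s)|^2$, which is at most $4/m$.

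Let $\xi_s$ be the function of $G_s$, with mean 0 and variance 1, that is most correlated with $\mathbf 1\{U>x_s\}$. Then $|\xi_s|\le m^{-1/2}$. Define

$$
a_s=\frac{|\zeta_s(x_s)|}{\sqrt{x_s(1-x_s)}},\qquad X_n=\sum_{s\le n}a_s\xi_s,\qquad V_n=\sum_{s\le n}a_s^2 .
$$

With $n(U)=\#\{s:x_s<U\}$ and $\tau=V_{n(U)}$, we have

$$
\mathbb EX_{n(U)}=E,\qquad \mathbb E|\tau-\tau'|=\sum_s2a_s^2x_s(1-x_s)=2E. \tag{4.5}
$$

By Skorokhod's embedding [15], we can realise $X_n=B(\pi_n)$. The increments of the times $\pi_n$ are independent, with means $a_s^2$ and second moments at most $4a_s^4\,\mathbb E\xi_s^4$. We attach $U$ to this space through its conditional law given $(X_n)$.

For fixed $\varepsilon$, the $V_n$ are uniformly bounded and $\sum_sa_s^4=O(\delta^2)$. Kolmogorov's inequality gives $\max_n|\pi_n-V_n|\to0$ in probability as $\delta\to0$. By continuity of $B$, also $\max_n|X_n-B(V_n)|\to0$ in probability. The convergence holds in mean, since Doob's inequality bounds the second moments. These estimates are uniform over architectures and cuts. Hence

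$$
E\le\mathbb EB_\tau+o(1)\le\sqrt{C_*E}+o(1),
$$

and $E\le C_*+o(1)$. Apply this with $x_s$ a maximiser of $|\zeta_s|$. By (4.1), the loci whose maximiser lies outside $[\varepsilon,1-\varepsilon]$ contribute $O(\varepsilon\log(e/\varepsilon))$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves the first inequality.

For the second, take all $x_s=x\in[\varepsilon,1-\varepsilon]$. Then $\tau=V\mathbf 1\{U>x\}$ with $V=\sigma(x)/(x(1-x))$. Among events of probability $1-x$, the integral of $B_V$ is largest on its upper tail. So

$$
\sigma(x)\le\sqrt V\,\varphi(\Phi^{-1}(x))+o(1)=\gamma(x)\sqrt{\sigma(x)}+o(1),
$$

uniformly in $x$. The remaining values of $x$ are again covered by (4.1). ∎

## 5. The number of loci that GIFT can detect

### 5.1. From the population to the sample

Two estimates connect these bounds with statistical power. They are proved in Appendices A and B.

**Lemma 5.** *Uniformly over loci satisfying (2.7),*

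$$
\max_j\big|z(j)-\sqrt N\,\zeta(j/N)\big|=O_{\mathbb P}\big(\sqrt{\log\log N}\big).
$$

**Lemma 6.** *Assume (2.7) and (2.8), and fix $\varepsilon>0$.*

*(a) If $N\,I(G;\Omega)\le(1-\varepsilon)L$, every level-$\alpha$ test based on the sampled values of $(G,\Omega)$ has power $o(1)$, uniformly.*

*(b) At a balanced locus, the critical value of $T_\infty$ is at most $(1+o(1))\sqrt{2L}$.*

### 5.2. The count

**Theorem 2.** *Assume independent loci, (2.7) and (2.8).*

*(a) The largest number of loci detectable by $T_\infty$, over all architectures, is*

$$
\big(C_*+o(1)\big)\frac N{2L},\qquad\text{where }\ 3.70<C_*\le4 .
$$

*(b) For each of $T_2$, $T_1$ and $T_0$, the largest number is at most $(1+o(1))N/2L$.*

*Proof.* Each statistic is a seminorm $\|z\|$ of the sequence $z(j)$, bounded by the maximum norm. For a function on $(0,1)$, we apply the same seminorm to its values at the points $j/N$. Lemma 5 gives

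$$
T=\sqrt N\,\|\zeta\|+o_{\mathbb P}(\sqrt L). \tag{5.1}
$$

Every detectable locus therefore satisfies

$$
\sqrt N\,\|\zeta_s\|\ge t_s^*-o(\sqrt L). \tag{5.2}
$$

*Critical values.* Let $f$ be a bounded function on $(0,1)$ with $\int f=0$ and $\int f^2=1$, and put

$$
\gamma_f(x)=-\frac{\int_0^xf}{\sqrt{x(1-x)}} .
$$

Let $\xi$ have mean 0 and variance 1 under $\mu_s$. Consider an auxiliary locus with

$$
w_q(x)=\mu_{s,q}\big(1+h\,\xi_qf(x)\big),\qquad h^2=2(1-\varepsilon)L/N .
$$

Its mutual information with the phenotype is $(1+o(1))h^2/2$, so by Lemma 6(a) the test has power $o(1)$ against it. Its path $\zeta$ is $h\gamma_f$ times a fixed unit vector. Hence (5.1) forces

$$
t_s^*\ge\sqrt{2(1-\varepsilon)L}\;\|\gamma_f\|-o(\sqrt L).
$$

For $T_\infty$, take $f=\operatorname{sign}(x-\frac12)$, so that $\gamma_f(\frac12)=1$. For the other statistics, let $f$ approach $\Phi^{-1}$ in mean square, and note that $\sup_x|\gamma_f-\gamma|\le(\int(f-\Phi^{-1})^2)^{1/2}$ by Cauchy–Schwarz. Since $\|\gamma\|$ stays bounded away from zero, we obtain

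$$
t_s^*\ge(1-o(1))\sqrt{2L}\times
\begin{cases}1&\text{for }T_\infty,\\ \|\gamma\|&\text{for }T_2,T_1,T_0.\end{cases} \tag{5.3}
$$

*Upper bounds.* Fix $\delta$. By (4.1), at most $4/(m\delta^2)=o(N/L)$ loci have $\rho_s>\delta$. Discard them and apply Lemma 4 to the rest.

For $T_\infty$ this gives $\sum_s\|\zeta_s\|^2\le C_*+\eta(\delta)$. For the other three statistics,

$$
\sum_s\|\zeta_s\|^2\le\|\sqrt\sigma\|^2\le\big(\|\gamma\|+\sqrt{\eta(\delta)}\big)^2 .
$$

The first step is an identity for $T_2$, and Minkowski's inequality for $T_1$. It follows for $T_0$ because that seminorm is at most the seminorm of $T_1$, with equality on non-negative scalar functions.

Now square (5.2), insert (5.3), sum over the detectable loci, and let $\delta\to0$. This proves both upper bounds.

*Lower bound.* Use the architecture of Lemma 2 with $k_r=\lfloor(1-\varepsilon)c_r^2N/2L\rfloor$. Each locus of block $r$ has

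$$
N|\zeta(x_r)|^2=(1+o(1))\,2L/(1-\varepsilon).
$$

Moving $x_r$ to the nearest point $j/N$ changes $\zeta$ by $O(1/N)$. By (5.1) and Lemma 6(b), $T_\infty$ has power tending to one at every locus. There are $(1-\varepsilon+o(1))\sum_rc_r^2\cdot N/2L$ loci. Letting $\varepsilon\to0$ and $c\to C_*$ completes the proof. ∎

### 5.3. Summary

Averaging along the list, as in $T_2$, $T_1$ and $T_0$, cannot raise the ceiling $N/2L$. Letting each locus choose its own position in the list raises it by the factor $C_*$.

## 6. Arbitrary single-locus tests

### 6.1. Monotone architectures

We next ask whether some other statistic could do much better. It cannot if each allele acts in a consistent direction.

**Theorem 3.** *Assume independent two-state loci, (2.7) and (2.8), and suppose that each $w_{s,+}(x)$ is monotone in $x$. At each locus use any level-$\alpha$ test based on the genotypes at that locus and the phenotype values. Then at most $(C_{\rm mon}+o(1))N/2L$ loci are detectable, where*

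$$
C_{\rm mon}=\frac12\int_0^1\frac{\gamma(x)^2}{x(1-x)}\,dx
=\frac12\int_{-\infty}^{\infty}\frac{\varphi(t)^3\,dt}{\Phi(t)^2(1-\Phi(t))^2}\approx1.67 .
$$

*Proof.* Let $\xi$ be the standardised genotype, with its sign chosen so that $g(x)=\mathbb E[\xi\mid U=x]$ is non-decreasing. Put $H(x)=-\int_0^xg=|\zeta(x)|\sqrt{x(1-x)}$. The value $g(x)$ lies between the means of $g$ to its left and to its right:

$$
-\frac Hx\le g\le\frac H{1-x}. \tag{6.1}
$$

It follows that

$$
g^2\le gH\Big(\frac1{1-x}-\frac1x\Big)+\frac{H^2}{x(1-x)} .
$$

Integrate by parts, using $gH=-\frac12(H^2)'$. The boundary terms vanish because $g$ is bounded. We obtain a reversed Hardy inequality (compare [16]):

$$
\int_0^1g^2\le\frac12\int_0^1H^2\Big(\frac1x+\frac1{1-x}\Big)^2
=\frac12\int_0^1\frac{|\zeta(x)|^2}{x(1-x)}\,dx. \tag{6.2}
$$

Next, $I(G;\Omega)=\int_0^1D(w(x)\|\mu)\,dx$ and $w_q/\mu_q=1+\xi_qg$. The integrand is at most $g^2$, and equals $(\frac12+O(|g|))g^2$ for small $g$. By (6.1), $g^2\le|\zeta|^2/(x(1-x))$.

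As before, discard the $o(N/L)$ loci with $\rho_s>\delta$. For the others, $g=O(\delta)$ on $[\varepsilon,1-\varepsilon]$ when $\varepsilon$ is fixed. Summing over them and using (6.2),

$$
\sum_sI(G_s;\Omega)\le\Big(\frac14+O(\delta)\Big)\int_0^1\frac{\sigma(x)\,dx}{x(1-x)}
+\int_{x\notin[\varepsilon,1-\varepsilon]}\frac{\sigma(x)\,dx}{x(1-x)} .
$$

By (4.1), the integrand is dominated by the integrable function $\frac{16}m\log(e/\min(x,1-x))$. Apply (4.4), and let $\delta\to0$ and then $\varepsilon\to0$. The right side is then at most $\frac12C_{\rm mon}+o(1)$. By Lemma 6(a), each detectable locus contributes at least $(1-o(1))L/N$ to the left side. ∎

### 6.2. Fields with a turning point

Without monotonicity, the total information is unbounded and other tests can detect many more loci.

**Theorem 4.** *(a) Let the loci be independent, with any states and frequencies, and let each level-$\alpha$ test depend only on the ordered list $\Gamma_s$. If $\beta L>\log2$, the number of detectable loci is at most*

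$$
\frac{\log N!}{\beta L-\log2}.
$$

*(b) Let $L=N^{o(1)}$. There are architectures of independent balanced loci, each with a unimodal $w_+$, for which a level-$\alpha$ run test has power tending to one at*

$$
(1-o(1))\,\frac{N\log N}{L+\log N}
$$

*loci. For these architectures $\sum_sI(G_s;\Omega)\to\infty$.*

When $\log N\ll L=N^{o(1)}$, the two parts agree up to the factor $\beta$, which can be taken arbitrarily close to one.

*Proof.* (a) Let $P_0$ be the law of the $N\times M$ genotype matrix before ordering, and $P$ its law after ordering. The ordered matrix is one of the $N!$ row permutations of the original, so $P\le N!\,P_0$ and $D(P\|P_0)\le\log N!$. The columns are independent under $P_0$. Hence the relative entropies of the individual columns sum to at most $\log N!$. By data processing, that of a detectable column is at least $\beta L-\log2$.

(b) Let $n=\lceil(L+\log N)/\log2\rceil$, and reject when $\Gamma$ contains $n$ consecutive $+$ states. The level is at most $N2^{-n}\le\alpha$.

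We adapt the "tribes" construction of Ben-Or and Linial [17]. Put

$$
p=(1+\varepsilon)\,n/N,\qquad b=\lfloor\log_2(\varepsilon/p)\rfloor,\qquad R=\lfloor(1-\varepsilon)/p\rfloor,
$$

and take $R$ disjoint groups of $b$ loci. For $r=1,\dots,R$ in turn, consider an individual that is still unassigned and has state $+$ throughout group $r$. Assign it to class $r$ with probability $p2^b/(1-(r-1)p)$, which is at most one. Being unassigned at this stage is independent of group $r$, so by induction each class has probability $p$. Put the remaining individuals in class $R+1$. Let $\Omega$ be the class number plus independent uniform noise on $(0,1)$.

With probability tending to one, a given class $r\le R$ contains at least $n$ sampled individuals. They are consecutive in the list, and have state $+$ at every locus of group $r$. So the power tends to one at all

$$
Rb=(1+o(1))\,\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{N\log N}{L+\log N}
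$$

loci. We let $\varepsilon\to0$ slowly.

At a locus of group $r$, the function $w_+$ equals $\frac12$ before class $r$, equals 1 on it, and equals a constant below $\frac12$ after it. It is therefore unimodal. Finally, $\sum_sI(G_s;\Omega)\ge Rbp\log2\to\infty$. ∎

## 7. Conclusions

Fields, like variance components, draw on a finite budget. For independent loci, single cuts capture at most two nats in total, and so do monotone fields at two-state loci. This holds whatever the interactions between loci and however precisely the phenotype is measured. Table 1 lists the consequences for mapping.

**Table 1.** Largest number of detectable independent two-state loci, in units of $N/2L$, under (2.7) and (2.8). The lower right entry assumes $\log N\ll L=N^{o(1)}$.

| Test | Monotone true fields | Arbitrary architecture |
|---|---|---|
| Averaged statistics $T_0,T_1,T_2$ | at most 1 | at most 1 |
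| Minimum-$p$ statistic $T_\infty$ | at most $C_{\rm mon}\approx1.67$ | exactly $C_*\in(3.70,4]$ |
| Best single-locus rank test | at most $C_{\rm mon}\approx1.67$ | of order $\log N$ |

GIFT can therefore exceed the regression ceiling, but with these statistics only by a bounded factor. At two-state loci, an unbounded gain needs both fields that turn and a different statistic.

The table compares the best case for each method. On a particular trait, two methods may find quite different loci. The counts are asymptotic, and concern single-locus tests on independently sampled individuals. Appendix C shows that the order $N/L$ in Theorems 2 and 3 persists under linkage that decays along the chromosome.

We have not found the numerical value of $C_*$, or the best constant in Theorem 1(a) and (b), which lies between $\mathrm{Si}(\pi)$ and 2. We do not claim that the constants in Theorem 1(c) and Theorem 3 are sharp.

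## Appendix A. Fluctuations of the θ-path

We prove Lemma 5. Let $F_N$ be the empirical distribution function of $N$ independent uniform variables. By the theorem of Jaeschke and Eicker [18, 19],

$$
\sup_{0<x<1}\frac{\sqrt N\,|F_N(x)-x|}{\sqrt{x(1-x)}}=O_{\mathbb P}\big(\sqrt{\log\log N}\big).
$$

Put $A_q(x)=\mathbb P(G=q,U\le x)$, and let $n_q(x)$ be the corresponding count in the sample. Define a variable equal to $A_q(U)$ when $G=q$, and otherwise uniform on $(\mu_q,1)$. It is uniform on $(0,1)$, and almost surely its empirical distribution function satisfies $n_q(x)=NF_N(A_q(x))$ for all $x$. Since $A_q(x)\le x$, there is a variable $Q=O_{\mathbb P}(\sqrt{\log\log N})$, uniformly over architectures, with

$$
|n_q(x)-NA_q(x)|\le Q\sqrt{Nx}\qquad\text{for all }q,x. \tag{A1}
$$

We enlarge $Q$ so that the same holds with the phenotype order reversed.

Let $U_{(j)}$ be the $j$th smallest quantile in the sample, and put $y=\sqrt{NU_{(j)}}$. Summing (A1) over $q$ gives $|j-y^2|\le3Qy$. If $j\ge Q^2$, this implies $y\le4\sqrt j$. Since $A_q$ is 1-Lipschitz,

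$$
|W_q(j)-NA_q(j/N)|\le Qy+3Qy\le16Q\sqrt j .
$$

If $j<Q^2$, both terms on the left lie in $[0,j]$, so the final bound still holds. Also $|N_q-N\mu_q|\le Q\sqrt N$. Combining these bounds with their reversed versions,

$$
|\theta_q(j)-N\Theta_q(j/N)|\le17Q\sqrt{\min(j,N-j)}\le17Q\sqrt{2j(N-j)/N}.
$$

Divide by $\sqrt{\mu_qj(N-j)/N}$. This proves the lemma with $N\mu_q$ in place of $N_q$ in (2.2). Restoring $N_q$ multiplies $z_q$ by $1+O_{\mathbb P}(N^{-1/2})$. As $|\zeta|\le1$, this adds only $O_{\mathbb P}(1)$. ∎

## Appendix B. Power and critical values

*Proof of Lemma 6(a).* Let $\ell=w_G(U)/\mu_G\in[0,1/m]$ be the likelihood ratio of one individual against independence. On this interval,

$$
\ell\log^2\ell\le C\,(\ell\log\ell-\ell+1),
$$

with $C$ depending only on $m$. Taking expectations under independence shows that the second moment of $\log\ell$ under the architecture is at most $C\,I(G;\Omega)$.

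The log-likelihood ratio $\Lambda$ of the sample thus has mean at most $(1-\varepsilon)L$ and variance at most $CL$. By a change of measure and Chebyshev's inequality, the power is at most

$$
\alpha\,e^{(1-\varepsilon/2)L}+\mathbb P\big(\Lambda>(1-\varepsilon/2)L\big)
\le e^{-\varepsilon L/2}+\frac{4C}{\varepsilon^2L}. \qquad\text{∎}
$$

*Proof of Lemma 6(b).* Under the null hypothesis, the list consists of independent fair signs. The sequence

$$
X_j=\frac{\theta_+(j)}{N-j}=\frac{N_+}N-\frac{N_+-W_+(j)}{N-j}
$$

is a martingale for the filtration generated by $N_+$ and the first $j$ entries. Each $X_j$ is also a linear combination of the signs, so

$$
\mathbb Ee^{\lambda X_j}\le e^{\lambda^2V_j/2},\qquad V_j=\frac j{4N(N-j)} .
$$

Split the indices into $O(\varepsilon^{-1}\log N)$ blocks, on each of which $V_j$ varies by a factor of at most $1+\varepsilon$. Doob's inequality on each block gives

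$$
\mathbb P\Big(\max_j|X_j|/\sqrt{V_j}>(1+\varepsilon)\sqrt{2L}\Big)\le O(\varepsilon^{-1}\log N)\,e^{-(1+\varepsilon)L}.
$$

Now $|z(j)|$ equals $|X_j|/\sqrt{V_j}$ multiplied by $N/(2\sqrt{N_+N_-})$. This factor exceeds $1+\varepsilon$ with probability exponentially small in $N$. By (2.8), both probabilities are $o(\alpha)$. So $t^*\le(1+\varepsilon)^2\sqrt{2L}$ for large $N$. ∎

## Appendix C. Linked loci

Here we drop independence. We assume instead that, for every event $A$ of positive probability,

$$
\sum_sD\big(\text{law of }G_s\text{ given }A\,\big\|\,\mu_s\big)\le\kappa\log\frac1{\mathbb P(A)} . \tag{C1}
$$

**Proposition.** *Assume (C1).*

*(a) For two-state loci with monotone $w_{s,+}$, we have $\sum_sI(G_s;\Omega)\le2\kappa$.*

*(b) Under (2.7), $\sum_s\rho_s^2\le C\kappa/m$ for an absolute constant $C$.*

By Lemma 6(a), (5.2) and (5.3), the counts in Theorems 2 and 3 are then $O(\kappa N/L)$ for fixed $m$.

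*Proof.* (a) The value $w_+(x)$ lies between its means over $(0,x)$ and $(x,1)$. By convexity, $D(w(x)\|\mu)\le D^\le(x)+D^>(x)$. The sum over loci is at most $-\kappa\log(x(1-x))$, whose integral is $2\kappa$.

(b) We use the dyadic argument of Christ and Kiselev [20]. Let $c_s(A)$ be the length of the vector with entries

$$
\big(\mathbb P(G_s=q,A)-\mu_{s,q}\mathbb P(A)\big)/\sqrt{\mu_{s,q}} .
$$

It is subadditive over disjoint events. By (C1) and Pinsker's inequality,

$$
\sum_sc_s(A)^2\le\frac{2\kappa}m\,\mathbb P(A)^2\log\frac1{\mathbb P(A)} .
$$

Let $x\in(2^{-k-1},2^{-k}]$ with $k\ge1$, so that $x(1-x)\ge2^{-k-2}$. Up to a null set, $(0,x)$ is a disjoint union of at most one dyadic interval of each length $2^{-n}$ with $n>k$. There are at most $2^{n-k}$ possible intervals of that length. Minkowski's inequality gives

$$
\Big(\sum_s\ \sup_{2^{-k-1}<x\le2^{-k}}|\zeta_s(x)|^2\Big)^{1/2}
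\le2\Big(\frac{2\kappa\log2}m\Big)^{1/2}\sum_{n>k}\sqrt n\,2^{-n/2}.
$$

The squares of the right side are summable in $k$. The range $x\ge\frac12$ is symmetric. ∎

As an example, suppose that the genotypes satisfy (2.7) and form a Markov chain along the chromosome. Suppose also that any two rows of each transition matrix differ by at most $r<1$ in total variation. Then (C1) holds with $\kappa=2/(m(1-r)^2)$.

To see this, let $d_s=\mathbb P(G_s\in E_s\mid A)-\mu_s(E_s)$, with the set $E_s$ chosen to maximise it. Put

$$
X=\sum_sd_s\big(\mathbf 1\{G_s\in E_s\}-\mu_s(E_s)\big),\qquad d^2=\sum_sd_s^2 .
$$

When the loci are revealed in order, the $s$th martingale increment of $X$ has range at most $\sum_{t\ge s}r^{t-s}d_t$. The squares of these ranges sum to at most $d^2/(1-r)^2$. Jensen's inequality and Hoeffding's lemma give

$$
\lambda d^2=\lambda\,\mathbb E[X\mid A]\le\log\frac1{\mathbb P(A)}+\frac{\lambda^2d^2}{8(1-r)^2}.
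$$

Take $\lambda=4(1-r)^2$, and use $D\le\chi^2\le4d_s^2/m$ at each locus.
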